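# A SHORT ANALYSIS OF QUANTIZED MODELS, WITH TWO CORRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantizing weights and gradients lowers the cost of distributed training. Hou, Zhang and Kwok (2019) bound the regret of loss-aware weight quantization with full-precision, quantized and quantized clipped gradients. In this paper, we show that (i) their first two theorems are false as printed, so no proof of the literal statements exists; (ii) after adding a monotonicity condition that their proof uses implicitly, and correcting one coefficient, all three theorems follow from one short argument with no variance calculation; and (iii) neither correction can be omitted. The argument also removes the factor attributed to gradient quantization from the average regret bounds.

## 1 INTRODUCTION

Loss-aware quantization chooses low-precision weights according to their effect on the loss (Hou et al., 2017; Hou & Kwok, 2018). Stochastic quantization and clipping compress the gradients sent between machines (Alistarh et al., 2017; Wen et al., 2017). Hou et al. (2019) combine these techniques with an RMSProp update, and state that the average regret approaches an explicit error level at rate $O(1/\sqrt T)$. Later analyses of quantized adaptive methods, such as those of Chen et al. (2020) and Tang et al. (2025), concern stationarity for other algorithms. We know of no other proof of these regret bounds.

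The original proof follows Kingma & Ba (2015), and inherits two known gaps. First, it telescopes a sum as if the effective step sizes never increase. Reddi et al. (2018) show that this can fail, and that projected RMSProp can have linear regret; see also Heilman & Mohanty (2026). Their examples do not directly apply here, because Hou et al. use no projection and assume bounded iterates. Second, the proof uses the inequality $\sum_t |g_t|/\sqrt t\le 2G_\infty(\sum_t g_t^2)^{1/2}$, which fails for $g_t=1/\sqrt t$ (Akrout & Tweed, 2021).

These steps can be replaced by the standard estimates for AMSGrad (Reddi et al., 2018; Alacaoglu et al., 2020). That repair still leaves a variance lemma, a sharp inequality between three norms, a second-moment estimate for quantized clipped Gaussians, a Hessian-weighted Cauchy–Schwarz step, and a case analysis of the rounding error. We remove all of these. We keep the classical summation by parts (Zinkevich, 2003; Duchi et al., 2011), and the Gaussian integral that appears in the statement itself. Our findings are:

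1. Gradient quantization never increases the $\ell_\infty$ norm. This and unbiasedness are all that the proof needs, so one argument covers the three types of gradient (Theorem 1).
2. The average regret bounds need no monotonicity assumption if the update uses a running maximum (Corollary 1). The same is true of the unmodified update if the losses are i.i.d. and their mean has a stationary point in the domain (Proposition 1).
3. In general, the printed bounds fail without monotonicity (Proposition 2). Even with it, one printed coefficient is wrong (Proposition 3).

**Notations.** Squares, square roots, quotients and maxima of vectors act on each coordinate, with $0/0=0$. We write $\|\cdot\|$ for the Euclidean norm, $\|\mathbf x\|_{\mathbf H}^2=\mathbf x^\top\mathbf H\mathbf x$, and $x_+=\max\{x,0\}$. Sums over $t$ run from $1$ to $T$. Results of Hou et al. (2019) are numbered as in their submitted version.

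## 2 PRELIMINARIES

### 2.1 Online Learning

Given losses $f_1,f_2,\dots$ and a compact convex set $\mathcal S\subset\mathbb R^d$, let $\mathbf w^*$ minimize $\sum_t f_t$ over $\mathcal S$. The regret of the iterates $\mathbf w_t$ is $R(T)=\sum_t (f_t(\mathbf w_t)-f_t(\mathbf w^*))$. The initial point is fixed. The losses are either fixed, or random and independent of the random numbers used for quantization.

### 2.2 Weight Quantization

The weight grid $\mathcal S_w$ is either $\{0,\pm\Delta_w,\dots,\pm k\Delta_w\}$, or $\{-1,1\}$ with $\Delta_w=2$. Loss-aware quantization selects a scale $\alpha_t>0$ and a vector $\hat{\mathbf w}_t\in(\alpha_t\mathcal S_w)^d$ closest to $\mathbf w_t$ in a diagonally weighted norm.

The objective separates over coordinates, so $\hat w_{t,i}$ is a nearest point of $\alpha_t\mathcal S_w$ to $w_{t,i}$. Coordinates of zero weight are rounded in the same way. This is the only property that we use. Let $\alpha=\max_{t\le T}\alpha_t$. If $\alpha$ is random, terms containing it are read in expectation.

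### 2.3 Stochastic Gradient Quantization

The quantizer $Q_g$ rounds each entry of $\mathbf h$ at random to a neighboring point of $\|\mathbf h\|_\infty\{0,\pm\Delta_g,\dots,\pm1\}$, with probabilities that preserve its mean. By definition,

$$\mathbf E\,Q_g(\mathbf h)=\mathbf h,\qquad \|Q_g(\mathbf h)\|_\infty\le\|\mathbf h\|_\infty. \tag{1}$$

The operator $\mathrm{Clip}$ truncates each entry to $[-c\sigma,c\sigma]$.

## 3 REGRET OF QUANTIZED MODELS

Let $\mathbf g_t=\nabla f_t(\mathbf w_t)$ and $\hat{\mathbf g}_t=\nabla f_t(\hat{\mathbf w}_t)$. Fix $\eta>0$ and $\beta\in(0,1)$, and set $\mathbf v_0=\mathbf 0$. The update is

$$\mathbf v_t=\beta\mathbf v_{t-1}+(1-\beta)\mathbf u_t^2,\qquad \mathbf w_{t+1}=\mathbf w_t-\frac{\eta\,\mathbf u_t}{\sqrt{t\,\mathbf v_t}}. \tag{2}$$

Table 1 lists the three choices of the direction $\mathbf u_t$, together with its conditional mean $\mathbf h_t$.

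Table 1: The three schemes, and the slowdown factor $\rho$ in Theorems 1–3 of Hou et al. (2019).

| gradient | $\mathbf h_t$ | $\mathbf u_t$ | $\rho^2$ |
|---|---|---|---|
| full-precision | $\hat{\mathbf g}_t$ | $\mathbf h_t$ | $1$ |
| quantized | $\hat{\mathbf g}_t$ | $Q_g(\mathbf h_t)$ | $1+\frac{1+\sqrt{2d-1}}2\Delta_g$ |
| quantized clipped | $\mathrm{Clip}(\hat{\mathbf g}_t)$ | $Q_g(\mathbf h_t)$ | $1+\sqrt{2/\pi}\,c\Delta_g$ |

### 3.1 Assumptions

We state the assumptions of Hou et al. in the form in which their proofs use them.

- (**A1**) Each $f_t$ is convex on $\mathbb R^d$.
- (**A2**) Each $f_t$ is twice differentiable, and $\nabla f_t$ is $L$-Lipschitz.
- (**A3**) $\|\nabla f_t\|_\infty\le G_\infty$ on $\mathcal S$ and at $\hat{\mathbf w}_t$.
- (**A4**) The iterates lie in $\mathcal S$, whose Euclidean and $\ell_\infty$ diameters are at most $D$ and $D_\infty$. Moreover, $\|\mathbf w_t\|\le D$.

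The last inequality is used in their equation (15), and is automatic if $\mathbf 0\in\mathcal S$.

For the clipped scheme, we assume as they do that $\hat{\mathbf g}_t\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. A Gaussian is unbounded, so we allow $G_\infty=\infty$ in that case. Put $M=G_\infty$ without clipping, and $M=\min\{G_\infty,c\sigma\}$ with clipping.

The next condition is not among their assumptions, but the second inequality of their display (12) relies on it.

- (**A5**) For each $i$, the sequence $t\,v_{t,i}$ is nondecreasing.

### 3.2 The Original Bounds

Theorems 1–3 of Hou et al. assert that, with $K=G_\infty$,

$$\begin{aligned}\mathbf E R(T)\le{}&\frac{D_\infty^2\sqrt{dT}}{2\eta}\sqrt{\sum_t(1-\beta)\beta^{T-t}\mathbf E\|\mathbf u_t\|^2}+\frac{\eta K\sqrt d}{\sqrt{1-\beta}}\sqrt{\sum_t\mathbf E\|\mathbf u_t\|^2}\\&+\sqrt L D\sum_t\mathbf E\|\mathbf w_t-\hat{\mathbf w}_t\|_{\mathbf H'_t}+D\sum_t\mathbf E\|\hat{\mathbf g}_t-\mathbf h_t\|,\end{aligned}\tag{3}$$

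$$\frac{\mathbf E R(T)}T\le O\!\left(\frac{\rho d}{\sqrt T}\right)+LD\sqrt{D^2+\frac{d\alpha^2\Delta_w^2}4}+\epsilon_c. \tag{4}$$

Without clipping, $\epsilon_c=0$. With clipping, $\epsilon_c=\sqrt dD\sigma(2/\pi)^{1/4}\sqrt{F(c)}$, where

$$F(c)=\int_c^\infty(z-c)^2e^{-z^2/2}\,dz=-ce^{-c^2/2}+\sqrt{\tfrac\pi2}\,(1+c^2)\bigl(1-\mathrm{erf}(c/\sqrt2)\bigr).$$

The second expression is theirs. It follows from the first by expanding the square and integrating by parts.

They take $\mathbf H'_t$ to be a Hessian at an intermediate point such that $\mathbf g_t-\hat{\mathbf g}_t=\mathbf H'_t(\mathbf w_t-\hat{\mathbf w}_t)$. Such a point need not exist when $d>1$. We use the average Hessian along the segment, which always satisfies this equation. Whenever their choice exists, both give $\|\mathbf w_t-\hat{\mathbf w}_t\|^2_{\mathbf H'_t}=\langle\mathbf g_t-\hat{\mathbf g}_t,\mathbf w_t-\hat{\mathbf w}_t\rangle$, so (3) is unaffected.

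### 3.3 Weight Quantization with Full-Precision, Quantized or Clipped Gradients

Let $V_T=\sum_{i=1}^d\sum_t\bigl(\sqrt{t\,v_{t,i}}-\sqrt{(t-1)v_{t-1,i}}\bigr)_+$.

**Theorem 1.** *Under A1–A4, each scheme in Table 1 satisfies*

$$\mathbf E R(T)\le\frac{D_\infty^2}{2\eta}\mathbf E V_T+\frac{\eta}{2\sqrt{1-\beta}}\sum_t\frac{\mathbf E\|\mathbf u_t\|_1}{\sqrt t}+D\sum_t\mathbf E\|\mathbf g_t-\mathbf h_t\|. \tag{5}$$

*If A5 also holds, then (3) holds with $K=\frac12\sqrt{1+\ln T}$, and*

$$\frac{\mathbf E R(T)}T\le\left(\frac{D_\infty^2}{2\eta}+\frac{\eta}{\sqrt{1-\beta}}\right)\frac{Md}{\sqrt T}+LD\sqrt{D^2+\frac{d\alpha^2\Delta_w^2}4}+\epsilon_c. \tag{6}$$

With fixed losses and full-precision gradients, nothing is random and the expectations can be dropped. The theorem includes binary weights, which the original rounding estimate leaves out. The factor $\sqrt{1+\ln T}$ is the one familiar from AMSGrad. As Alacaoglu et al. (2020) note for that algorithm, it does not enter the worst-case rate.

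Bound (6) gives (4) with $\rho$ replaced by $1$ in every scheme. The reason is that the rate $d/\sqrt T$ already allows each gradient entry to be as large as $M$, and rounding cannot exceed this. Quantization can still slow a particular run, as reflected by $\mathbf E\|\mathbf u_t\|^2$ in (3).

### 3.4 Weight Quantization without the Monotonicity Assumption

Assumption A5 is restrictive. It fails if $u_{t,i}=0<v_{t-1,i}$ at any time $t>1/(1-\beta)$. The running maximum of Reddi et al. (2018) enforces it.

**Corollary 1.** *If the weight update in (2) uses $\max_{s\le t}\mathbf v_s$ in place of $\mathbf v_t$, then (6) holds under A1–A4.*

For independently sampled mini-batches, there is also a result for the unmodified update.

**Proposition 1.** *Assume A1–A4 with $G_\infty<\infty$. If the losses are i.i.d. and $\mathbf E\nabla f_t(\mathbf z)=\mathbf 0$ for some $\mathbf z\in\mathcal S$, then*

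$$\frac{\mathbf E R(T)}T\le\frac{dD_\infty G_\infty}{\sqrt T}+\frac{LD^2}2.$$

This implies (4), with the expectation also taken over the data. The proof applies to any online algorithm that stays in $\mathcal S$. In this setting, the error level in (4) is therefore too large to describe the effect of quantization. The last term of (5) is more informative, as it vanishes with the weight rounding and clipping errors.

## 4 COUNTEREXAMPLES

Both examples have $d=1$ and linear losses $f_t(w)=g_tw$. Thus $\hat g_t=g_t$ and $H'_t=0$, and we may take $L=0$. In one dimension $Q_g$ is the identity, so the examples apply to both unclipped schemes.

### 4.1 Non-Monotone Step Sizes

**Proposition 2.** *For every $\beta\in(0,1)$ and $\eta>0$, there is such an instance satisfying A1–A4 with $\lim_{T\to\infty}R(T)/T>0$.*

On this instance, the right side of (3) is $O(\sqrt T)$ for the printed $K$, and $O(\sqrt{T\ln T})$ for ours. The right side of (4) tends to zero. Hence both inequalities in Theorems 1 and 2 of Hou et al. fail.

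The periodic slopes in the construction come from Reddi et al. (2018). Heilman & Mohanty (2026) compute the limiting second moments and the sign of the drift at slope $2$. We tune the slope to make the drift zero, which keeps the iterates bounded without projection. Kar (2026) uses a similar zero-drift condition to study rare tokens.

### 4.2 Monotone Step Sizes

**Proposition 3.** *For every $\beta\in(0,1)$ and $\eta>0$, there is such an instance satisfying A1–A5 with $G_\infty=1$, on which (3) requires*

$$K\ge\left(\tfrac12\sqrt{1-\beta}-o(1)\right)\sqrt{\ln T}.$$

Thus no constant $K$ works, and the growth of $K$ in Theorem 1 has the right order. The construction adapts the sequence of Akrout & Tweed (2021), so that the regret itself violates the bound.

## 5 CONCLUSION

The regret bounds for loss-aware quantization do not hold in their printed generality. With monotone step sizes and one corrected coefficient, they follow from a summation identity and the fact that gradient rounding preserves the mean without increasing the largest entry. The resulting worst-case rate does not depend on the number of gradient bits.

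## A LEMMA

**Lemma 1.** *If real sequences satisfy $a_0=0$ and $u_t=a_t(x_t-x_{t+1})$, then*

$$2\sum_t u_tx_t=\sum_t(a_t-a_{t-1})x_t^2-a_Tx_{T+1}^2+\sum_tu_t(x_t-x_{t+1}).$$

*Proof.* Sum the identity $2u_tx_t=a_t(x_t^2-x_{t+1}^2)+u_t(x_t-x_{t+1})$. □

## B PROOFS

### B.1 Proof for Theorem 1

**Bound (5).** Apply Lemma 1 to coordinate $i$, with $x_t=w_{t,i}-w_i^*$ and $a_t=\sqrt{t\,v_{t,i}}/\eta$. We have $x_t^2\le D_\infty^2$. Since $v_{t,i}\ge(1-\beta)u_{t,i}^2$, we also have $|x_t-x_{t+1}|\le\eta/\sqrt{(1-\beta)t}$. Summing over $i$ gives, on every run,

$$\sum_t\langle\mathbf u_t,\mathbf w_t-\mathbf w^*\rangle\le\frac{D_\infty^2}{2\eta}V_T+\frac{\eta}{2\sqrt{1-\beta}}\sum_t\frac{\|\mathbf u_t\|_1}{\sqrt t}.$$

By convexity,

$$f_t(\mathbf w_t)-f_t(\mathbf w^*)\le\langle\mathbf g_t,\mathbf w_t-\mathbf w^*\rangle\le\langle\mathbf h_t,\mathbf w_t-\mathbf w^*\rangle+D\|\mathbf g_t-\mathbf h_t\|.$$

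Condition on all losses and on the rounding before time $t$. Then $\mathbf w_t$ and $\mathbf w^*$ are fixed, and $\mathbf u_t$ has mean $\mathbf h_t$. Hence, in expectation, $\mathbf h_t$ can be replaced by $\mathbf u_t$ in the last inner product. Summing over $t$ proves (5).

**Bound (6).** Under A5, $V_T=\sum_i\sqrt{T v_{T,i}}$. By (1), $|u_{t,i}|\le M$, and so $v_{t,i}\le M^2$. Therefore

$$V_T\le dM\sqrt T,\qquad\sum_t\frac{\|\mathbf u_t\|_1}{\sqrt t}\le2dM\sqrt T.$$

For the last term of (5), use $\|\mathbf g_t-\mathbf h_t\|\le L\|\mathbf w_t-\hat{\mathbf w}_t\|+\|\hat{\mathbf g}_t-\mathbf h_t\|$. The symmetric grid $\alpha_t\mathcal S_w$ contains a point $q$ with $|q|\le\alpha\Delta_w/2$ and $qw_{t,i}\ge0$. The nearest grid point is at least as close to $w_{t,i}$, so

$$(w_{t,i}-\hat w_{t,i})^2\le(w_{t,i}-q)^2\le w_{t,i}^2+\alpha^2\Delta_w^2/4.$$

Thus $\|\mathbf w_t-\hat{\mathbf w}_t\|^2\le D^2+d\alpha^2\Delta_w^2/4$.

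Without clipping, $\hat{\mathbf g}_t=\mathbf h_t$. With clipping, for a standard normal $Z$,

$$(\mathbf E\|\hat{\mathbf g}_t-\mathbf h_t\|)^2\le\mathbf E\|\hat{\mathbf g}_t-\mathbf h_t\|^2=d\sigma^2\,\mathbf E(|Z|-c)_+^2=d\sigma^2\sqrt{2/\pi}\,F(c).$$

Substituting into (5) proves (6).

**Bound (3).** Under A5, the Cauchy–Schwarz inequality gives

$$V_T^2\le dT\sum_t(1-\beta)\beta^{T-t}\|\mathbf u_t\|^2,\qquad\Bigl(\sum_t\frac{\|\mathbf u_t\|_1}{\sqrt t}\Bigr)^2\le d(1+\ln T)\sum_t\|\mathbf u_t\|^2.$$

Since $\mathbf 0\preceq\mathbf H'_t\preceq L\mathbf I$, we have $(\mathbf H'_t)^2\preceq L\mathbf H'_t$. Hence

$$\|\mathbf g_t-\mathbf h_t\|\le\sqrt L\,\|\mathbf w_t-\hat{\mathbf w}_t\|_{\mathbf H'_t}+\|\hat{\mathbf g}_t-\mathbf h_t\|.$$

Substitute these into (5) and use $\mathbf E X\le\sqrt{\mathbf E X^2}$. □

### B.2 Proof for Corollary 1

The proofs of (5) and (6) use only two properties of $\mathbf v_t$: the bounds $(1-\beta)u_{t,i}^2\le v_{t,i}\le M^2$, and A5. The running maximum has both. □

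### B.3 Proof for Proposition 1

Let $\boldsymbol\xi_t=\nabla f_t(\mathbf z)$. Smoothness and convexity give

$$f_t(\mathbf w_t)\le f_t(\mathbf z)+\langle\boldsymbol\xi_t,\mathbf w_t-\mathbf z\rangle+\frac{LD^2}2,\qquad f_t(\mathbf w^*)\ge f_t(\mathbf z)+\langle\boldsymbol\xi_t,\mathbf w^*-\mathbf z\rangle.$$

Subtracting and summing,

$$R(T)\le\sum_t\langle\boldsymbol\xi_t,\mathbf w_t-\mathbf z\rangle+D_\infty\Bigl\|\sum_t\boldsymbol\xi_t\Bigr\|_1+\frac{TLD^2}2.$$

The first sum has mean zero, because $\boldsymbol\xi_t$ is centered and independent of $\mathbf w_t$. Each coordinate of $\sum_t\boldsymbol\xi_t$ has second moment at most $TG_\infty^2$. Hence $\mathbf E\|\sum_t\boldsymbol\xi_t\|_1\le dG_\infty\sqrt T$. □

### B.4 Proof for Proposition 2

Let $w_1=0$, and let $g_t$ repeat the pattern $C,-1,-1$, where $C\ge2$. Put $\kappa=(C^2-1)/(1+\beta+\beta^2)$. The recursion for $v_t$ has a periodic solution $\bar v_t$, which repeats

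$$1+\kappa,\qquad1+\kappa\beta,\qquad1+\kappa\beta^2.$$

The solution starting from zero is $v_t=\bar v_t-\beta^t\bar v_0$. Both are at least $1-\beta$ for $t\ge1$, so $v_t^{-1/2}-\bar v_t^{-1/2}=O(\beta^t)$.

The sum of $g_t/\sqrt{\bar v_t}$ over one period is

$$\phi(C)=\frac C{\sqrt{1+\kappa}}-\frac1{\sqrt{1+\kappa\beta}}-\frac1{\sqrt{1+\kappa\beta^2}}.$$

The first denominator is strictly the largest, so $\phi(2)<0$. As $C\to\infty$, $\phi(C)\to\sqrt{1+\beta+\beta^2}>0$. By continuity, we can fix $C>2$ with $\phi(C)=0$.

The partial sums of $g_t/\sqrt{\bar v_t}$ are now bounded. By Dirichlet's test, $\sum_{t=1}^\infty g_t/\sqrt{t\bar v_t}$ converges. Replacing $\bar v_t$ by $v_t$ adds an absolutely convergent series. Hence $w_t$ converges to a finite limit $w_\infty$.

Take $\mathcal S=[-B,B]$ with $B=1+\sup_t|w_t|$. Then A1–A4 hold with $G_\infty=C$ and $D=D_\infty=2B$. All partial sums of $g_t$ are positive, so $w^*=-B$, and

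$$\frac{R(T)}T=\frac1T\sum_tg_t(w_t+B)\longrightarrow\frac{C-2}3\,(w_\infty+B)\ge\frac{C-2}3>0.\qquad\square$$

### B.5 Proof for Proposition 3

Let $\tau=1/(1-\beta)$. We arrange that $v_0=0$ and $v_t=1/(t+\tau)$ for $t\ge1$, by setting

$$g_t^2=\tau(v_t-\beta v_{t-1}).$$

This is positive, since $v_t/v_{t-1}=1-1/(t+\tau)>\beta$ for $t\ge2$. Moreover, $g_t^2\le\tau v_t<1$, and $tv_t$ increases to $1$. Thus A3 holds with $G_\infty=1$, and A5 holds.

Start at $w_1=0$, and choose the signs recursively so that $g_tw_t\ge0$. The recursion is deterministic, so it defines a fixed sequence of losses. Each step has length at most $B=\eta\sqrt\tau$, and points toward the origin unless $w_t=0$. Hence $|w_t|\le B$, and A4 holds with $\mathcal S=[-B,B]$.

Let $\Gamma_T=\sum_tg_t^2$. Then $\Gamma_T=\sum_tv_t+\tau\beta v_T=\ln T+O(1)$. Apply Lemma 1 with $u_t=g_t$, $x_t=w_t$ and $a_t=\sqrt{tv_t}/\eta$. Since $a_t$ is increasing and at most $1/\eta$, comparison with the point $0$ gives

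$$R(T)\ge\sum_tg_tw_t\ge-\frac{a_TB^2}2+\sum_t\frac{g_t^2}{2a_t}\ge\frac\eta2\Gamma_T-\frac{B^2}{2\eta}.$$

On the other hand, the right side of (3) equals

$$\frac{D_\infty^2\sqrt{Tv_T}}{2\eta}+\frac{\eta K\sqrt{\Gamma_T}}{\sqrt{1-\beta}},$$

whose first term is bounded. Therefore (3) forces $K\ge\frac12\sqrt{(1-\beta)\Gamma_T}-o(1)$, which proves the claim. □
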